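# Limits to the Empirical Choice of Kernel Density Estimators under Weighted Quadratic Loss

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Rudemo's cross-validation criterion contains a known weight function. We ask for which weights an estimator can match the loss of the best normal kernel estimator, in probability, for every bounded density. The weights considered are at least one and are sums of a bounded and an integrable function. Cross-validation succeeds if the unbounded part of the weight is square integrable. Every weaker integrability condition admits a weight for which no estimator comes within a constant factor. For a symmetric unimodal weight $\varrho$, the best factor attainable by any estimator is $1/(1-e^{-\kappa})$. Here $\kappa$ is the limit at zero, assumed to exist, of $x\varrho(x)W(x)^{-1}\log(1/W(x))$, where $W(x)=\int_0^x\varrho$.

*Key words:* cross-validation, kernel estimator, weighted integrated squared error, asymptotic optimality, lower bound

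## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a bounded density $f$ on the line. With $K$ the standard normal density and $K_h(x)=K(x/h)/h$, put

$$\hat f_h(x)=\frac1n\sum_{i=1}^nK_h(x-X_i).$$

By a *weight* we mean a function $\varrho\ge1$ which is the sum of a bounded and an integrable function. Write $\|u\|_A^2=\int_Au^2\varrho\,dx$, omitting $A$ when it is the whole line, and put

$$L(h)=\|\hat f_h-f\|^2,\qquad L^*=\inf_{h>0}L(h).$$

Rudemo (1982, formula (2.5)) proposed that $h$ be chosen by minimizing

$$\hat Q(h)=\|\hat f_h\|^2-\frac{2}{n(n-1)}\sum_{i\ne j}\varrho(X_i)K_h(X_i-X_j).\tag{1.1}$$

He allowed a general weight function, imposed second moment conditions to bound the variance of $\hat Q$, and asked for a convergence theorem covering infinite families of estimators. We study how general the weight can be in such a theorem, for his method and for any other.

Say that a sequence of estimators $\tilde f_n$, not necessarily of kernel type, has *factor* $\Gamma$ if

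$$P\big(\|\tilde f_n-f\|^2>(\Gamma+\varepsilon)L^*\big)\to0$$

for every bounded density $f$ and every $\varepsilon>0$. Let $\Gamma(\varrho)$ be the infimum of the attainable factors $\Gamma\ge1$, with $\Gamma(\varrho)=\infty$ if there are none.

For $\varrho\equiv1$ the method was also proposed by Bowman (1984). Hall (1983) proved its asymptotic optimality under smoothness assumptions, and Stone (1984) did so for all bounded densities, using kernels of compact support. Weighted and local versions are treated in Marron (1987), Hall & Schucany (1989) and Mielniczuk, Sarda & Vieu (1989). These papers give sufficient conditions for optimality. The lower bound of Hall & Marron (1987) concerns the speed at which optimality is approached.

For loss at a single point, adaptation to unknown smoothness costs a logarithmic factor, see Lepski (1990) and Brown & Low (1996). Cai & Low (2005) study the passage from pointwise to global loss by means of neighbourhoods which shrink with $n$. Weights also occur in regression under covariate shift. There Ma, Pathak & Wainwright (2023) obtain rates by truncating weights with a finite second moment, and Amortila, Cao & Krishnamurthy (2024) show how a change of weight can amplify approximation error. As far as I know, neither the failure of all methods for a fixed weight nor an exact factor has been obtained before in the present problem.

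The first two results show that the second moment is the exact limit among integrability conditions.

**Theorem 1.** *Suppose that both $\varrho$ and $\varrho^2$ are weights, and let $\hat h$ minimize $\hat Q$ on $(0,1]$. Then $L(\hat h)/L^*\to1$ in probability for every bounded density.*

**Theorem 2.** *Let $\Phi:[1,\infty)\to[0,\infty)$ satisfy $\liminf_{t\to\infty}\Phi(t)/t^2=0$. There is a weight, equal to one outside $[-1,1]$, with $\int_{-1}^1\Phi(\varrho)\,dx<\infty$ and $\Gamma(\varrho)=\infty$.*

Beyond this limit the shape of the weight matters. Call $\varrho$ *unimodal* if it is even and non-increasing on $(0,\infty)$. For such a weight and $x>0$ put

$$W(x)=\int_0^x\varrho(y)\,dy,\qquad \psi(x)=\log\frac1{W(x)},\qquad \kappa(x)=\frac{x\varrho(x)}{W(x)}\,\psi(x).$$

Let $\underline\kappa$ and $\bar\kappa$ be the lower and upper limits of $\kappa(x)$ as $x\downarrow0$. The main result is the following.

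**Theorem 3.** *Let $\varrho$ be a unimodal weight.*

*(a) Suppose that $\bar\kappa<\infty$ and $\Gamma<1/(1-e^{-\bar\kappa})$. For any estimators $\tilde f_n$ there is a bounded density $f$, with $f'$ Hölder continuous of every order less than one, such that*

$$\limsup_{n\to\infty}P\big(\|\tilde f_n-f\|^2>\Gamma L^*\big)=1.\tag{1.2}$$

*(b) Suppose that $\underline\kappa>0$. There are estimators with factor $1/(1-e^{-\underline\kappa})$. There are also kernel estimators, with $h$ chosen from the data, with factor $(1+e^{-\underline\kappa/2})/(1-e^{-\underline\kappa/2})$.*

*In particular, if $\kappa(x)\to\kappa\in[0,\infty]$, then*

$$\Gamma(\varrho)=\frac1{1-e^{-\kappa}},\tag{1.3}$$

*and some choice of $h$ has factor one if and only if $\kappa=\infty$.*

*Example 1.* If $\varrho(x)=\max(1,|x|^{-a})$ with $0<a<1$, then $\kappa=\infty$. Suppose instead that $W(x)=\exp\{-c(\log(1/x))^\gamma\}$ near zero, with $c>0$ and $0<\gamma<1$. Then $\kappa(x)=c^2\gamma(\log(1/x))^{2\gamma-1}$. The best factor is therefore one for $\gamma>1/2$, infinite for $\gamma<1/2$, and $1/(1-e^{-c^2/2})$ for $\gamma=1/2$. Every value in $[1,\infty]$ occurs.

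The reason for (1.3) is as follows. A change in $f$ of size $(nhW(h))^{-1/2}$ near the origin affects the loss as much as the variance of $\hat f_h$ does. Such a change cannot be detected if it is confined to an interval much shorter than $hW(h)$. Yet that interval carries about the fraction $e^{-\kappa}$ of the weight of $[-h,h]$.

Section 2 contains preliminary bounds. Section 3 proves Theorem 1 and shows that $\hat Q$ can fail where another choice of $h$ succeeds. Theorems 2 and 3(a) are proved in Section 4, and Theorem 3(b) in Section 5.

## 2. Bounds for the loss function

Positive constants $c$ and $C$ may depend on $f$, $\varrho$ and other fixed quantities, but not on $n$ or $h$. Let $\nu$ be the empirical distribution minus the true one, and write $\nu(u)=\int u\,d\nu$. Put $f_h=K_h*f$ and $Z_h=\hat f_h-f_h=K_h*\nu$. The unweighted $L^2$ norm is denoted by $|\cdot|_2$.

For a Schwartz function $G$ put $G_h(x)=G(x/h)/h$. We have $E(G_h*\nu)^2\le n^{-1}G_h^2*f$, and $\int u\varrho\le C(\sup u+\int u)$ for $u\ge0$. Hence

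$$\sup_xE(G_h*\nu)(x)^2\le\frac C{nh},\qquad E\|G_h*\nu\|^2\le\frac C{nh},\tag{2.1}$$

where $C$ depends on $f$ only through an upper bound for $f$.

For a function $q(x,y)$, let $q^\circ$ be $q$ centred in each variable with respect to $f$. Let $D[q]$ be the average of $q^\circ(X_i,X_j)$ over $i\neq j$. Terms belonging to different unordered pairs are uncorrelated, so

$$E\,D[w(x)G_h(x-y)]^2\le\frac C{n^2h}\int w^2f\,dx.\tag{2.2}$$

The decomposition of Hoeffding (1948), applied to the sum in (1.1), gives

$$\hat Q(h)=L(h)-\|f\|^2-2T(h)-2D(h),\tag{2.3}$$

where $T(h)=\nu(\varrho f_h)$ and $D(h)=D[\varrho(x)K_h(x-y)]$.

Let $M$ be the Schwartz function with Fourier transform $\xi^2/(e^{\xi^2/2}-1)$. Taking transforms shows that $h\partial_hK_h=(K'')_h=M_h*K_h-M_h$. Consequently

$$h\partial_hf_h=M_h*(f_h-f),\qquad h\partial_h\hat f_h=h^2\hat f_h''=M_h*(\hat f_h-f)-M_h*\nu.\tag{2.4}$$

Put $b(h)=|f_h-f|_2$ and $r(h)=b(h)^2+1/(nh)$. By Parseval's formula and the concavity of $1-e^{-s}$, the function $b$ is positive and increasing, and $b(th)\ge t^2b(h)$ for $t\le1$. In particular

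$$r(h)\ge ch^4+1/(nh)\ge cn^{-4/5},\qquad 0<h\le1.\tag{2.5}$$

**Lemma 1.** *Let $Y=Y_n$ be continuously differentiable processes on $(0,1]$ with $EY(h)^2+E(hY'(h))^2\le Cr(h)/n$. Then $\sup_{h\le1}|Y(h)|/r(h)\to0$ in probability.*

*Proof.* On $[s/2,s]$ the function $r$ varies by a bounded factor, and

$$\sup Y^2\le C\int_{s/2}^s\{Y^2+(hY')^2\}\,dh/h.$$

Summing over $s=2^{-j}$, $j\ge0$, we get

$$E\sup\frac{Y^2}{r^2}\le C\sum_s\frac1{nr(s)}\le C\sum_s\min\Big(s,\frac1{ns^4}\Big)\le Cn^{-1/5}.\qquad\square$$

**Lemma 2.** *For any weight, $L^*\to0$ in probability. With probability tending to one, $L(h)\ge cr(h)$ for all $h\le1$ and $L(h)\ge c$ for all $h\ge1$.*

*Proof.* As $h\to0$, $f_h\to f$ in $L^2$ and boundedly almost everywhere. Thus $\|f_h-f\|\to0$, and (2.1) gives $EL(n^{-1/2})\to0$.

Next, $L(h)\ge|\hat f_h-f|_2^2$. For $h\ge1$, Parseval's formula gives $|\hat f_h-f|_2\ge b(1)-|Z_1|_2=b(1)-o_P(1)$. For $h\le1$ write

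$$|\hat f_h-f|_2^2=b(h)^2+\frac1{n^2}\sum_i|K_h(\cdot-X_i)-f_h|_2^2+Y(h),$$

where

$$Y(h)=2\nu\big(K_h*(f_h-f)\big)+(1-1/n)D[K_{\sqrt2h}(x-y)].$$

The middle term is at least $c/(nh)-C/n$, and $1/n=o(r(h))$ uniformly by (2.5). By (2.4), both $K_h*(f_h-f)$ and its image under $h\partial_h$ have unweighted norm at most $Cb(h)$. Together with (2.2), this shows that Lemma 1 applies to $Y$. $\square$

## 3. Choice based on cross-validation

*Proof of Theorem 1.* Almost surely there are no ties. Then $\hat Q(h)\to\infty$ as $h\to0$, so $\hat h$ exists. By (2.2) and Lemma 1,

$$\sup_{h\le1}|D(h)|/r(h)\to0\quad\text{in probability}.$$

To treat $T$, put

$$\omega(h)^2=\sup_y\int\varrho(x)^2|M((x-y)/h)|\,dx.$$

The function $\varrho^2$ is the sum of a bounded function and one of arbitrarily small $L^1$ norm. Hence $\omega$ is bounded on $(0,1]$ and tends to zero with $h$. From (2.4) and the inequality $(M_h*u)^2\le C|M_h|*u^2$ we obtain

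$$E(hT'(h))^2\le\frac Cn\int\varrho^2\,\{M_h*(f_h-f)\}^2dx\le C\,\frac{\omega(h)^2b(h)^2}{nh}.$$

Let $h_0$ solve $b(h_0)^2=1/(nh_0)$. Then $h_0\to0$. The function $\tilde r(t)=\max\{b(t)^2,1/(nt)\}\le r(t)$ decreases up to $h_0$ and increases afterwards. Therefore

$$\sup_{h\le1}\frac{|T(h)-T(h_0)|}{r(h)}\le\int_0^1\frac{|tT'(t)|}{\tilde r(t)}\,\frac{dt}t.$$

Since $b$ increases, $b(t)(nt)^{-1/2}/\tilde r(t)\le\min(t/h_0,h_0/t)^{1/2}$. The integral thus has expectation at most

$$C\int_0^1\omega(t)\min(t/h_0,h_0/t)^{1/2}\,\frac{dt}t.$$

This tends to zero, by the substitution $t=h_0u$ and dominated convergence.

By (2.3) and Lemma 2, apart from a term not depending on $h$, we have $\hat Q(h)=(1+o_P(1))L(h)$ uniformly on $(0,1]$. Lemma 2 also shows that $L^*=\inf_{h\le1}L(h)$ with probability tending to one. $\square$

*Example 2. Failure of $\hat Q$ for the normal density.* Let $f=K$ and $\varrho(x)=\max(1,|x|^{-a})$ with $3/5<a<1$. By Theorem 3(b), an asymptotically optimal choice of $h$ exists. Put $m=n^\varepsilon$ with $0<\varepsilon<(a-3/5)/4$. We show that the minimizer of $\hat Q$ on $(0,1]$ satisfies

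$$\liminf_{n\to\infty} P\big(L(\hat h)>mL^*\big)>0.\tag{3.1}$$

Put $h_0=n^{-1/5}$, $h_1=m^2h_0$ and $H=[h_0/m^2,mh_0]$. Since $L^*=O_P(h_0^4)$, Lemma 2 and (2.5) show that $\inf_{h\notin H}L(h)>mL^*$ with probability tending to one. It is therefore enough to bound $P(\hat h\notin H)$ from below.

Split $\varrho$ at $|x|=1/n$, and use first moments for the inner part and second moments for the outer part. This gives

$$E|\nu(\varrho u)|\le Cn^{a-1}\sup|u|,\qquad E|D(h)|+E|hD'(h)|\le Cn^{a-1}(nh)^{-1/2}.$$

For the inner part $w$ of the weight we have used (2.1) and the fact that $D[w(x)G_h(x-y)]$ is the average over $i$ of $w(X_i)Z^{(i)}(X_i)-\int wZ^{(i)}f$. Here $Z^{(i)}$ is $G_h*\nu$ computed without $X_i$.

Put $T(0)=\nu(\varrho f)$. As $|h\partial_hf_h|\le Ch^2$, integration with respect to $dh/h$ yields

$$\sup_H|T(h)-T(0)|+\sup_{h_0/m^2\le h\le1}|D(h)|=O_P(n^{a-1}m^2h_0^2)=o_P(n^{a-1}h_1^2).$$

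Also $L(h_1)=O_P(h_1^4)=o_P(n^{a-1}h_1^2)$. Let $d=f_{h_1}(0)-f(0)\sim-K(0)h_1^2/2$. The function $\varrho(f_{h_1}-f-d)$ is bounded by $Ch_1^2$, so

$$T(h_1)-T(0)=d\,\nu(\varrho)+O_P(h_1^2n^{-1/2}).$$

It follows from (2.3) and $L\ge0$ that

$$\hat Q(h_1)-\inf_H\hat Q\le n^{a-1}h_1^2\{K(0)\,n^{1-a}\nu(\varrho)+o_P(1)\}.$$

Now $P(\varrho(X_1)>t)\sim2K(0)t^{-1/a}$. Hence $n^{1-a}\nu(\varrho)$ converges in law to a non-degenerate stable variable of index $1/a\in(1,2)$ and mean zero (Feller, 1971, Ch. XVII). This variable is negative with positive probability, and (3.1) follows.

## 4. A lower bound for arbitrary estimators

**Proposition.** *Let $\varrho$ be a unimodal weight. Suppose that, along a sequence of pairs $(\ell,h)$ with $h^3\le\ell<h\to0$,*

$$\frac{\ell}{hW(h)}\to0,\qquad\frac{W(\ell)}{W(h)}\to\theta>0,\tag{4.1}$$

$$\frac{W(3\ell)-W(\ell)}{W(h)}\to0,\qquad\frac{h\varrho(\delta h)}{W(h)}\to0\quad\text{for each }\delta>0.\tag{4.2}$$

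*Then, for any estimators and any $\Gamma<1/(1-\theta)$, (1.2) holds for some bounded continuous density. If $\ell=h^{1+o(1)}$, the density can be chosen with a derivative which is Hölder continuous of every order less than one.*

*Proof.* We first perturb a smooth density at one sample size, and then iterate.

*The perturbations.* Put $w=W(h)$, $n=\lfloor h^{-5}\rfloor$ and $\alpha^2=n^{-1}(\ell hw)^{-1/2}$. By (4.1),

$$n\ell\alpha^2\to0,\qquad h^4\le\frac1{nh}=o(\alpha^2w).\tag{4.3}$$

In particular $\alpha^2=o(h^5/\ell)$, so $\alpha\to0$.

Choose $C^\infty$ functions $\beta$ and $\chi$, supported in $[-3,3]$ and with integral zero, such that $\beta=0$ and $\chi=1$ on $[-1,1]$, and $\int K\beta=1$. The continuous function $F(t)=\int K_t\beta$ has $F(0+)=0$ and $F(1)=1$.

Let $\mathcal G$ be the class of positive $C^\infty$ densities which equal $K$ outside $[-1,1]$. Fix $g\in\mathcal G$. Far enough along the sequence,

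$$g_z(x)=g(x)+\alpha\beta(x/h)+\alpha z\chi(x/\ell),\qquad0\le z\le1,$$

also belongs to $\mathcal G$. The chi-square divergence of $g_z$ from $g_0$ is $O(\alpha^2\ell)=o(1/n)$. Hence the total variation distance between the corresponding laws of the sample tends to zero.

*The best kernel estimator.* Fix $z\in(0,1]$ and choose $t$ with $F(t)=\theta z$. Put $J=[-\ell,\ell]$ and $G=K_t*\beta-\beta$, so that $G(0)=\theta z$. The bias of $\hat f_{th}$ under $g_z$ is

$$(K_{th}*g-g)+\alpha z\,K_{th}*\chi(\cdot/\ell)+\alpha G(\cdot/h)-\alpha z\chi(\cdot/\ell).$$

The first term has squared norm $O(h^4)$. For $u=K_{th}*\chi(\cdot/\ell)$, the inequality $h\varrho(h)\le w$ gives

$$\|u\|^2\le2w\sup u^2+\varrho(h)|u|_2^2\le C(\ell/h)^2w=o(w).$$

Splitting at $|x|=\delta h$, with $0<\delta<1$, we find

$$\|G(\cdot/h)-\theta z1_{[-h,h]}\|^2\le C\delta^2w+Ch\varrho(\delta h).$$

Since $\delta$ is arbitrary, the left side is $o(w)$ by (4.2). Finally,

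$$\|\chi(\cdot/\ell)-1_J\|^2\le C\{W(3\ell)-W(\ell)\}=o(w).$$

The bias is thus $\alpha z(\theta1_{[-h,h]}-1_J)$, apart from a term of norm $o(\alpha\sqrt w)$. Its squared norm is $2\alpha^2z^2w\{\theta(1-\theta)+o(1)\}$. The variance is negligible by (2.1) and (4.3). Therefore, under $g_z$,

$$L^*\le\{1-\theta+o_P(1)\}\,d(z)^2,\tag{4.4}$$

where $d(z)=\|g_z-g_0\|_J=\alpha z\sqrt{2W(\ell)}$.

*An arbitrary estimator.* Choose $\eta\in(0,1)$ with $(1-\eta)^2>\Gamma(1-\theta)$. Fix $N$, put $z_i=(\eta/2)^i$, and let

$$\Omega_i=\{\|\tilde f_n-g_{z_i}\|_J\le(1-\eta)d(z_i)\},\qquad i=1,\dots,N.$$

On $\Omega_i$ we have $\eta d(z_i)\le\|\tilde f_n-g_0\|_J<2d(z_i)=\eta d(z_{i-1})$, so these events are disjoint. One of them has probability at most $1/N$ under $g_0$, and hence at most $1/N+o(1)$ under the corresponding $g_{z_i}$. Write $\pi_n(f)$ for the probability in (1.2). By (4.4), sufficiently far along the sequence,

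$$\max_{i\le N}\pi_n(g_{z_i})>1-2/N.\tag{4.5}$$

*Passage to a single density.* For fixed $n$, the function $\pi_n$ is lower semicontinuous under uniform convergence of densities which equal $K$ outside $[-1,1]$. Indeed, for fixed observations both $\|\tilde f_n-f\|$ and $\sqrt{L^*}$ are continuous in $f$, and Fatou's lemma applies.

Start from $f^{(0)}=K$ and apply (4.5) successively with $g=f^{(N-1)}$. We get $f^{(N)}\in\mathcal G$ and $n_1<n_2<\cdots$ with $\pi_{n_N}(f^{(N)})>1-2/N$. This inequality persists within some uniform distance $\varepsilon_N>0$ of $f^{(N)}$. Since $\alpha\to0$, we can arrange that

$$\sup|f^{(N)}-f^{(N-1)}|\le2^{-N}\min(1,\varepsilon_1,\dots,\varepsilon_{N-1}).$$

The limit $f$ is then a continuous density satisfying (1.2).

If $\ell=h^{1+o(1)}$, then $\alpha\le\ell^{2-o(1)}$. For each $s<2$ the Hölder norm of order $s$ of $g_z-g$ is then $O(\alpha\ell^{-s})=o(1)$. We may thus also require the $N$th increment to have norm at most $2^{-N}$ for $s=2-1/N$. This gives the last assertion. $\square$

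*Proof of Theorem 3(a).* Almost everywhere,

$$-x\psi'(x)=x\varrho(x)/W(x)=\kappa(x)/\psi(x).\tag{4.6}$$

The right side tends to zero with $x$. Thus $x\varrho(x)=o(W(x))$, which implies (4.2), and $\psi(h)=o(\log(1/h))$. Take $\ell=hW(h)/\psi(h)=h^{1+o(1)}$. By (4.6),

$$\log\frac{W(h)}{W(\ell)}\le(\bar\kappa+o(1))\frac{\log(h/\ell)}{\psi(h)}=\bar\kappa+o(1).$$

Hence (4.1) holds along a subsequence, with $\theta\ge e^{-\bar\kappa}$. $\square$

*Proof of Theorem 2.* Put $t_0=\ell_0=1$. Given $t_{j-1}$, choose $t_j>t_{j-1}$ so that

$$h_j=j/t_j,\qquad\ell_j=j^2t_{j-1}/t_j^2$$

satisfy

$$h_j\le2^{-j},\qquad h_j^3\le\ell_j<\min(h_j,\ell_{j-1}),\qquad (t_j+\Phi(t_j))\ell_j\le2^{-j}.$$

This is possible by the assumption on $\Phi$. Let $\varrho(x)=t_j$ for $\ell_{j+1}<|x|\le\ell_j$, $j\geq0$, and $\varrho(x)=1$ for $|x|>1$. Then $\varrho$ is a unimodal weight, and $\Phi(\varrho)$ is integrable on $[-1,1]$.

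We have $W(\ell_j)\ge t_j\ell_j=jt_{j-1}h_j$, while $\varrho\le t_{j-1}$ outside $[-\ell_j,\ell_j]$. It follows that

$$\frac{\ell_j}{h_jW(h_j)}\le\frac1j,\qquad W(h_j)-W(\ell_j)\le t_{j-1}h_j\le\frac{W(\ell_j)}j.$$

In particular $\ell_j/h_j\to0$, and (4.1) and (4.2) hold with $\theta=1$. $\square$

## 5. Estimators attaining the bound

Let $\varrho$ be unimodal with $\underline\kappa>0$, and put $\lambda=\log n$. Throughout the section $n$ is sufficiently large.

### The estimators

We use two finite sets, with $j$ ranging over the integers:

$$\mathcal H=\{e^{-j/\lambda^3}\}\cap[n^{-2},1],\qquad\mathcal K=\{2^{-j}\}\cap[n^{-2},n^{-1/6}].$$

They have $O(\lambda^4)$ and $O(\lambda)$ elements. Each $k\in\mathcal K$ is a trial lower limit for $h$. Put

$$v_k=\frac1{nk},\qquad s_k=\lambda^{-2}k,\qquad\ell_k=\lambda^{20}kW(k),$$

$$J_k=[-\ell_k,\ell_k],\qquad I_k=[-s_k,s_k],\qquad B_k=I_k\setminus J_k.$$

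By (4.6), $-x(\psi^2)'=2\kappa(x)$, so $\psi(k)\ge c\sqrt\lambda$ on $\mathcal K$. Thus $\ell_k<s_k$. Outside $J_k$ we have

$$\varrho/n\le W(\ell_k)/(n\ell_k)\le\lambda^{-20}v_k.\tag{5.1}$$

For $A=J_k^c$ or $A=I_k^c$, let $\hat h(k,A)$ minimize the criterion (1.1), with $\varrho1_A$ in place of $\varrho$, over $\mathcal H\cap[k,1]$.

Let $\varphi_1,\varphi_2$ be affine functions which are orthonormal for $\|\cdot\|_{B_k}$, and form the orthogonal series estimator

$$\hat p_k=\sum_{j=1}^2\Big\{\frac1n\sum_{i=1}^n(\varphi_j\varrho1_{B_k})(X_i)\Big\}\varphi_j.$$

Its mean $\bar p_k$ is the affine function closest to $f$ in $\|\cdot\|_{B_k}$.

We consider two families of preliminary estimators:

$$g_k=\hat p_k1_{I_k}+\hat f_{\hat h(k,I_k^c)}1_{I_k^c},\tag{5.2}$$

$$g_k=\hat f_{\hat h(k,J_k^c)}.\tag{5.3}$$

In either case call $k$ *stable* if $\|g_k-g_{k'}\|^2\le v_{k'}/\lambda$ for all $k'\le k$ in $\mathcal K$. The final estimator is $g_{\hat k}$, where $\hat k$ is the largest stable value. This is the comparison rule of Lepski (1990). Here its threshold is much smaller than the variance, which is why no constant is lost.

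Fix $\tau\in(e^{-\underline\kappa},1)$. We shall show that $g_{\hat k}$ has factor

$$\Gamma=\frac1{1-\tau}\ \text{ for (5.2)},\qquad\Gamma=\frac{1+\sqrt\tau}{1-\sqrt\tau}\ \text{ for (5.3)}.\tag{5.4}$$

The estimators do not depend on $\tau$, so this proves Theorem 3(b).

### Properties of the weight

Put $\Delta=\psi(\ell_k)-\psi(s_k)$ and choose $\kappa'$ with $\log(1/\tau)<\kappa'<\underline\kappa$. Concavity of $W$ gives $\psi(s_k)\le\psi(k)+2\log\lambda$. By (4.6),

$$\Delta\ge\kappa'\,\frac{\log(s_k/\ell_k)}{\psi(\ell_k)}\ge\kappa'\,\frac{\psi(k)-22\log\lambda}{\psi(k)+2\log\lambda+\Delta}.$$

Since $\psi(k)\ge c\sqrt\lambda$, we get $W(\ell_k)\le\tau W(s_k)$ for all $k\in\mathcal K$.

For $p(x)=a_0+a_1x$, the weighted average of $p^2$ is at most $a_0^2+a_1^2\ell_k^2$ on $J_k$, and at least this number on $B_k$. Therefore

$$\|p\|_{J_k}\le\sigma\|p\|_{B_k}\quad\text{for affine }p,\qquad\text{where }\sigma^2=\frac\tau{1-\tau}.\tag{5.5}$$

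Next, for $n^{-2}\le h\le1$ and all $y$,

$$1/\varrho(y)\le C\lambda(h+|y|)/W(h).\tag{5.6}$$

To see this, put $x=h+|y|$. If $x$ is below a suitable constant, then

$$\frac1{\varrho(y)}\le\frac1{\varrho(x)}=\frac{x\psi(x)}{\kappa(x)W(x)},\qquad \psi(x)\le\log\frac1x\le2\lambda.$$

Otherwise (5.6) follows from $\varrho\ge1$.

We deduce that, for the same values of $h$,

$$\sup_{|x|\le h}(M_h*u)(x)^2\le\frac{C\lambda}{W(h)}\|u\|^2,\qquad\|M_h*u\|^2\le C\lambda\|u\|^2.\tag{5.7}$$

The first bound follows from (5.6) and the Cauchy–Schwarz inequality. It accounts for the part $|x|\le h$ of the second. For $h<|x|\le1$, use $\varrho(x)\le W(|x|)/|x|$ and (5.6), with $|x|$ in place of $h$, to obtain

$$\varrho(x)/\varrho(y)\le C\lambda(2+|x-y|/h).$$

This also holds for $|x|>1$, where $\varrho$ is bounded. Integrating the inequality $(M_h*u)^2\le C|M_h|*u^2$ against $\varrho$ over $|x|>h$ completes the proof of (5.7).

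### Bounds for the random terms

Let $T_A$ and $D_A$ be the terms in (2.3) corresponding to $\varrho1_A$. With probability tending to one, the following inequalities hold for all $k\in\mathcal K$, both choices of $A$, and all $h,h'\in\mathcal H\cap[k,1]$:

$$\int_{n^{-2}}^1nt\,\|M_t*\nu\|^2\,\frac{dt}t\le\lambda^2,\tag{5.8}$$

$$\|Z_h\|^2+\frac1{s_k}\int_{I_k}(M_h*\nu)^2dx\le\frac{\lambda^6}{nh},\tag{5.9}$$

$$|T_A(h)-T_A(h')|\le\lambda^{-5}\sqrt{v_k}\,\|f_h-f_{h'}\|_A,\qquad|D_A(h)|\le\lambda^{-5}v_k,\tag{5.10}$$

$$\|\hat p_k-\bar p_k\|_{B_k}\le\lambda^{-5}\sqrt{v_k}.\tag{5.11}$$

Indeed, by (2.1) and Markov's inequality, (5.8) fails with probability $O(\lambda^{-1})$, and each of the $O(\lambda^5)$ inequalities (5.9) fails with probability $O(\lambda^{-6})$. By (5.1) and (2.2),

$$E\,\nu(\varrho1_Au)^2\le C\lambda^{-20}v_k\|u\|_A^2,\qquad ED_A(h)^2\le C\lambda^{-20}v_k^2.$$

So each of the $O(\lambda^9)$ inequalities in (5.10) and (5.11) fails with probability $O(\lambda^{-10})$.

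From now on we assume (5.8)–(5.11), the lower bounds of Lemma 2, and that $L^*$ is below a small constant. This event has probability tending to one. On it, the infimum $L^*$ is attained in $[1/n,1]$.

By (2.4), (5.7) and $L(h)\ge c/(nh)$,

$$|h\partial_h\log L(h)|\le C\sqrt\lambda+C\sqrt{nh}\,\|M_h*\nu\|,\qquad n^{-2}\le h\le1.$$

By (5.8) and the Cauchy–Schwarz inequality, $\log L$ varies by $O(\lambda^{-1/2})$ between consecutive points of $\mathcal H$. Hence

$$L^\circ:=\min_{\mathcal H}L\le(1+C\lambda^{-1/2})L^*.\tag{5.12}$$

### The preliminary estimators

Fix $k\in\mathcal K$ and $h\in\mathcal H\cap[k,1]$. In this subsection we drop the subscript $k$ and put

$$\epsilon=\lambda^{-1}\big(\sqrt{L(h)}+\sqrt v\big).$$

Let $p_h$ be the tangent of $\hat f_h$ at zero. Taylor's formula, (2.4), (5.7) and (5.9) give

$$\sup_I(\hat f_h-p_h)^2\le2s^3\int_I(\hat f_h'')^2dx\le C\Big(\frac sh\Big)^4\Big(\frac\lambda{W(h)}+\lambda^6\Big)L(h).$$

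As $s/h\le\lambda^{-2}$ and $W(s)\le W(h)\le W(1)$, we obtain

$$\|\hat f_h-p_h\|_I\le C\lambda^{-1}\sqrt{L(h)}.\tag{5.13}$$

Put $S(h)=\|\hat f_h-f\|_A^2$ and $h'=\hat h(k,A)$. By (5.9),

$$\|f_h-f_{h'}\|_A\le\sqrt{S(h)}+\sqrt{S(h')}+2\lambda^3\sqrt v.$$

Since $h'$ minimizes the criterion, (2.3) and (5.10) yield

$$S(h')-S(h)\le C\lambda^{-2}\{S(h')+S(h)+v\}.$$

Thus

$$\|\hat f_{\hat h(k,A)}-f\|_A\le\|\hat f_h-f\|_A+C\epsilon.\tag{5.14}$$

We now show that, for both families and with $\Gamma$ as in (5.4),

$$\|g-f\|\le\sqrt{\Gamma L(h)}+C\epsilon.\tag{5.15}$$

*The family (5.2).* For any affine $p$, convexity of the square and (5.5) give

$$\|f-\bar p\|_J^2\le\frac{\|f-p\|_J^2}{1-\tau}+\frac{\|p-\bar p\|_J^2}\tau\le\frac{\|f-p\|_J^2+\|p-\bar p\|_B^2}{1-\tau}.$$

Add $\|f-\bar p\|_B^2$ and use the identity $\|f-\bar p\|_B^2+\|p-\bar p\|_B^2=\|f-p\|_B^2$. We get

$$\|f-\bar p\|_I^2\le\Gamma\|f-p\|_I^2.$$

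Take $p=p_h$ and apply (5.13), (5.11) and (5.5). Then

$$\|\hat p-f\|_I\le\sqrt\Gamma\,\|\hat f_h-f\|_I+C\epsilon.$$

Together with (5.14) for $A=I^c$, this proves (5.15).

*The family (5.3).* Put $x=\|\hat f_h-f\|_{J^c}$ and $y=\|\hat f_h-f\|_J$. By (5.14), $\|g-f\|_{J^c}\le x+C\epsilon$, and hence $\|g-\hat f_h\|_B\le2x+C\epsilon$.

Now (5.13) applies to both of the kernel estimators $g$ and $\hat f_h$. Using (5.5) for the difference of their tangents, we find

$$\|g-f\|_J\le y+2\sigma x+C\epsilon+C\lambda^{-1}\|g-f\|.$$

The linear map $(x,y)\mapsto(x,y+2\sigma x)$ has Euclidean norm $\sigma+\sqrt{1+\sigma^2}=\sqrt\Gamma$. Since $x^2+y^2=L(h)$, it follows that

$$\|g-f\|\le\sqrt{\Gamma L(h)}+C\epsilon+C\lambda^{-1}\|g-f\|,$$

which implies (5.15).

### The choice of $k$

Let $h^\circ\in\mathcal H$ attain $L^\circ$, and let $k^\circ$ be the largest element of $\mathcal K$ not exceeding $h^\circ$. By Lemma 2 and (2.5), this element exists and

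$$v_{k^\circ}\le2\max\{1/(nh^\circ),n^{-5/6}\}\le CL^\circ.$$

From (5.15),

$$\|g_k-f\|\le(\sqrt\Gamma+C\lambda^{-1})\sqrt{L^\circ}+C\lambda^{-1}\sqrt{v_k},\qquad k\le k^\circ.\tag{5.16}$$

If $\hat k\ge k^\circ$, stability gives $\|g_{\hat k}-g_{k^\circ}\|^2\le CL^\circ/\lambda$, and we apply (5.16) at $k^\circ$.

Suppose that $\hat k<k^\circ$. Let $k_1$ be the largest element of $\mathcal K$ with $v_{k_1}\ge\lambda^{3/2}L^\circ$. It exists, since the smallest element has $v_k\ge n/2$. Moreover $k_1<k^\circ$, so $v_{k_1}\le2\lambda^{3/2}L^\circ$. For $k'\le k_1$, (5.16) gives

$$\|g_{k_1}-g_{k'}\|^2\le C\lambda^{-3/2}v_{k'}\le v_{k'}/\lambda.$$

Thus $k_1$ is stable and $v_{\hat k}\le2\lambda^{3/2}L^\circ$. We then apply (5.16) at $\hat k$.

In both cases

$$\|g_{\hat k}-f\|\le(\sqrt\Gamma+C\lambda^{-1/4})\sqrt{L^\circ}.$$

With (5.12), this proves (5.4) and completes the proof of Theorem 3. $\square$

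## 6. Discussion and related topics

Cross-validation with an unbounded weight can fail in two ways. In Example 2 the criterion is dominated by a few observations near the pole, and removing a neighbourhood of the pole repairs it. In Section 4 the sample lacks the information needed to compare the estimators, and no repair is possible. The value of $h$ which outperforms the given estimator there is not random, so this failure does not come from the dependence of the best $h$ on the sample. It also occurs for weights which are far from a point mass: in Example 1 with $\gamma<1/2$, $W(x)$ tends to zero faster than every power of $1/\log(1/x)$.

Some questions remain open. For $0<\kappa<\infty$, the factor (1.3) is attained by an estimator which is affine near the origin. If only the choice of $h$ is allowed, we have placed the best factor between $1/(1-e^{-\kappa})$ and $(1+e^{-\kappa/2})/(1-e^{-\kappa/2})$, but have not determined it. For the weights $\max(1,|x|^{-a})$, the unmodified criterion has factor one when $a<1/2$ and no finite factor when $a>3/5$. The intermediate values are not settled here. Finally, the positive results use the identity (2.4) for the normal kernel, and the powers of $\log n$ in Section 5 were chosen to simplify the proof, not for practical use.
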